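# Local detection of conditional tail dependence with unknown margins

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far into the tail the dependence between responses can be learned when their margins are unknown and change with a $p$-dimensional random covariate. We assume a covariate density bounded away from zero and infinity, a conditional stable tail dependence function that is $\beta$-Hölder in the covariate, and $\eta$-Hölder margins whose Hölder constant has bounded local moments of a finite order $q$. Uniformly consistent estimation is then possible if and only if the extreme value approximation takes hold at a probability level of larger order than $(n\log n)^{-\eta/(\eta+p)}$. This includes levels at which the conditional quantiles cannot be estimated. For two responses with approximation error $O(s^\rho)$ at level $s$, and $q\ge1+\rho$, the minimax separation rate for testing conditional asymptotic independence at a point is
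$$n^{-\rho/(1+\rho+\rho p/\beta)}+(n\log n)^{-\rho\eta/(\eta+p)}.$$
Both limits are attained by a Good–Toulmin extrapolation of local ranks, tuned with the model parameters. For a bounded Hölder constant the upper bounds remain valid, and the lower bounds hold up to a power of $\log n$.

**Keywords:** asymptotic independence, conditional stable tail dependence function, minimax testing, unseen species.

**Running headline:** Local detection of tail dependence

## 1 Introduction

An analysis of multivariate extremes usually starts by asking whether the variables can be large together. The answer decides which models may be used for extrapolation (Ledford & Tawn, 1996; Coles *et al.*, 1999). For identically distributed data, tests were developed by Draisma *et al.* (2004) and Hüsler & Li (2009), among others, and Drees & Huang (1998) found the optimal rate for estimating the stable tail dependence function. We consider the case where a covariate affects both the dependence and the margins.

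Let $Y=(Y^{(1)},\dots,Y^{(d)})$, $d\ge2$, be observed with a covariate $X\in\mathbb R^p$. Write $\bar F_j(\cdot|x)$ for the conditional survival function of $Y^{(j)}$, assumed continuous, and $U_j:=\bar F_j(Y^{(j)}|X)$. The conditional stable tail dependence function is
$$L(y|x):=\lim_{s\downarrow0}L_s(y|x),\qquad L_s(y|x):=s^{-1}\,\mathbb P(U_j\le sy_j\text{ for some }j\mid X=x).\tag{1}$$
For $d=2$ put $\chi(x):=2-L(1,1|x)$. The responses are conditionally asymptotically independent at $x$ when $\chi(x)=0$.

Gardes & Girard (2015) and Escobar-Bach *et al.* (2017) introduced local estimators of conditional tail dependence and proved their asymptotic normality. A bias correction was added by Escobar-Bach *et al.* (2020). Goegebeur *et al.* (2020) estimated a conditional Ledford–Tawn coefficient, and Castro-Camilo *et al.* (2018) and Mhalla *et al.* (2019) proposed regression models. For non-identically distributed data, Drees (2023) treated a changing spectral measure, and Einmahl & Zhou (2024) margins with a common scedasis function. Minimax rates are known for testing ordinary conditional independence (Neykov *et al.*, 2021). We are not aware of such a result for conditional asymptotic independence, which restricts only a limit.

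Our starting point is a condition in Escobar-Bach *et al.* (2017). Without covariates, one may work at any level $s=k/n$ with $k\to\infty$. With unknown $\eta$-Hölder margins, the bandwidth condition in their Theorem 2.3 forces $k/n\gg n^{-\eta/(2\eta+p)}$. Since (1) describes small levels only, it matters whether some restriction of this kind is unavoidable, and where it lies.

Under the assumptions of Section 2, which allow the Hölder constant of the margins to vary with $x$ subject to a moment bound of finite order $q$, the critical level is exactly
$$s_n^*:=(n\log n)^{-\eta/(\eta+p)}.$$
Suppose that $L_s$ is known to be close to $L$ for $s\le\tau_n$. Then $L$ can be estimated uniformly consistently if and only if $\tau_n/s_n^*\to\infty$. If $\tau_n/s_n^*\to0$, no test separates even complete dependence from asymptotic independence (Theorem 2.4). The conditional quantiles are already out of reach below $n^{-\eta/(\eta+p)}$, so the dependence can be learned further into the tail than the margins that define it.

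The same level governs testing. If $d=2$, $L_s-L=O(s^\rho)$, $L$ is $\beta$-Hölder and $1+\rho\le q<\infty$, the smallest detectable value of $\chi$ at a point is of order
$$\varepsilon_n:=\max(s_n^\circ,s_n^*)^\rho,\qquad s_n^\circ:=n^{-1/(1+\rho+\rho p/\beta)}$$
(Theorem 2.3). With known margins it is $(s_n^\circ)^\rho$. Unknown margins therefore leave the rate unchanged exactly when $1/\eta\le\rho(1/p+1/\beta)$. For a bounded Hölder constant, as in Escobar-Bach *et al.* (2017), both thresholds are determined up to a power of $\log n$.

The proofs connect the problem with that of unseen species. Our estimator adapts the extrapolation of Good & Toulmin (1956), whose range can be extended by a logarithmic factor (Orlitsky *et al.*, 2016). The expression $s_n^*$ also appears in the rate for entropy estimation found by Han *et al.* (2020), who likewise obtain exact rates under integrated smoothness and a logarithmic gap under uniform smoothness. Our lower bounds use nearly identical Poisson mixtures, as in Valiant & Valiant (2011) and Wu & Yang (2019). The additional difficulty is that $L(\cdot|x)$ must take a prescribed value at every $x$, while the margins stay continuous in $x$. We meet it with a recursion inspired by the dual polynomials of Thaler (2016).

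Section 2 defines the estimators and states the upper and lower bounds. Section 3 compares the rates with those for known margins and for marginal quantiles. The proofs are in the Appendix.

## 2 Estimator and asymptotic properties

We observe independent copies $(Y_i,X_i)$, $i=1,\dots,n$, of $(Y,X)$. The covariate takes values in $S_X=[-1,1]^p$, the point of interest is $0$, and $\|\cdot\|$ is the maximum norm. Fix $0<b<2^{-p}$, $M>0$, $\beta\in(0,1]\cup\{\infty\}$, $\eta>0$ and $q\in[1,\infty]$. Put $\zeta:=\min(1,1/\eta)$.

**Assumption $(\mathcal D)$.** *$X$ has a density $f$ with $b\le f\le1/b$ on $S_X$.*

**Assumption $(\mathcal L)$.** *The limit (1) exists for all $x$, and $|L(y|x)-L(y|x')|\le M\|x-x'\|^\beta$ for $y\in[0,1]^d$ and $x,x'\in S_X$.*

The value $\beta=\infty$ means that $L$ does not depend on $x$. In that case $1/\beta$ and $h^\beta$ are read as $0$.

**Assumption $(\mathcal F_q)$.** *There is a measurable $m\ge0$ such that, for all $j,z,x,x'$,*
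$$|\bar F_j(z|x)^\zeta-\bar F_j(z|x')^\zeta|^{1/\zeta}\le\{m(x)+m(x')\}\,\|x-x'\|^\eta,$$
*and $(2r)^{-p}\int_{[-r,r]^p}m^q\le M^q$ for all $r\in(0,1]$. For $q=\infty$ the last requirement is $m\le M$.*

For $\eta\le1$ and $q=\infty$ this is the marginal assumption of Escobar-Bach *et al.* (2017). A finite $q$ lets the Hölder constant vary, in the manner of Hajłasz (1996). For $\eta>1$, our term "$\eta$-Hölder margins" refers to a Lipschitz condition on $\bar F_j^{1/\eta}$.

Let $\mathcal P$ be the set of laws satisfying the three assumptions. Two subsets quantify the convergence in (1).

**First order condition:** *For $\tau\in(0,1]$ and $a\ge0$, the class $\mathcal P(\tau,a)$ consists of the laws in $\mathcal P$ with $|L_s(y|x)-L(y|x)|\le a$ for all $s\le\tau$, $y\in[0,1]^d$ and $x\in S_X$.*

**Second order condition:** *For $d=2$ and $\rho>0$, the class $\mathcal P_\rho$ consists of the laws in $\mathcal P$ with $|L_s(y|x)-L(y|x)|\le Ms^\rho$ for all $s\le1/2$, $y\in[0,1]^2$ and $x\in S_X$.*

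### 2.1 Extrapolation of local ranks

Let $n':=n/(2d+2)$. Take from the data $d+1$ disjoint subsamples, numbered $0,\dots,d$, with independent Poisson$(n')$ sizes. For $h\le1$, divide $[-h,h]^p$ into $N=(2h/c)^p$ cubes of side $c$. Consider an observation $i$ of subsample $0$ whose covariate lies in one of the cubes. Let $R_{ij}$ count the observations of subsample $j$ that lie in the same cube and have $j$-th response larger than $Y_i^{(j)}$.

Fix an even probability density $K$ in the Schwartz class whose Fourier transform is supported in $[-1,1]$. For $B\ge1$ and $y\in[0,1]$, define $\varphi_y$ by
$$\varphi_y(w^2):=\int_{-\sqrt y}^{\sqrt y}BK(B(w-v))\,dv.$$
The right-hand side is an even entire function of $w$, so $\varphi_y$ is entire. It approximates the indicator of $[0,y]$ on $[0,\infty)$. For an extrapolation factor $t\ge1$, define the scores $k_y(r):=t^r\varphi_y^{(r)}(0)$, $r=0,1,\dots$. If $R$ is Poisson with mean $\lambda$, Taylor's formula gives
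$$\mathbb E\,k_y(R)=\psi_y(t\lambda),\qquad\psi_y(z):=e^{-z/t}\varphi_y(z).\tag{2}$$
Our statistics are
$$\widehat L(y):=\frac tN\sum_i\Big[1-\prod_{j=1}^d\{1-k_{y_j}(R_{ij})\}\Big],\qquad\widehat\chi:=\frac tN\sum_ik_1(R_{i1})\,k_1(R_{i2}),$$
the second for $d=2$. By (2) they work at a level of order
$$s:=1/(tnc^p).$$
A cube contains of order $nc^p$ observations, so this level is about $t$ times smaller than that of the largest response in the cube. No estimator of $f$ is needed.

In the next two lemmas the subsamples are drawn from an unlimited supply of data. Constants $C$ depend only on $K$ and the fixed model parameters, and constants $C_\omega$ also on $\omega$.

**Lemma 2.1** *There is a constant $C$ such that, for $P\in\mathcal P(\tau,a)$, $Cs\le\tau$, $y\in[0,1]^d$ and $\omega\in(0,1/2)$,*
$$|\mathbb E\widehat L(y)-L(y|0)|\le a+C\Big(h^\beta+\frac1B+\frac1t+\omega\Big)+C_\omega\frac{c^\eta}s,\qquad\operatorname{Var}\widehat L(y)\le\frac{Ct^2e^{2dB^2t}}N.$$

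For testing we need errors that shrink with $\chi(0)$.

**Lemma 2.2** *Let $d=2$ and $q\ge1+\rho$. For each $\omega\in(0,1/2)$ there is a $B_\omega\ge1$ such that, if $\min(B,t,s/c^\eta)\ge B_\omega$ and $P\in\mathcal P_\rho$, then*
$$|\mathbb E\widehat\chi-\chi(0)|\le C\omega\chi(0)+C_\omega(s^\rho+h^\beta),\qquad\operatorname{Var}\widehat\chi\le C_\omega\frac{t^{2+\rho}e^{4B^2t}}N\{\chi(0)+s^\rho+h^\beta\}.$$

The variances grow exponentially in $t$, but $N$ can be a power of $n$. This allows $t$ to be of order $\log n$. From now on $\widehat L$ and $\widehat\chi$ are truncated to $[0,d]$ and $[0,1]$, and are set to $0$ if the subsample sizes add up to more than $n$.

**Theorem 2.1** *(i) Let $d=2$ and $1+\rho\le q\le\infty$. For every $\omega>0$ one can choose $h,c,B,t$ such that, for all large $n$ and all $P\in\mathcal P_\rho$,*
$$\mathbb E|\widehat\chi-\chi(0)|\le\omega\chi(0)+C_\omega\varepsilon_n.$$

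*(ii) Let $1\le q\le\infty$, $a_n\to0$ and $\tau_n/s_n^*\to\infty$. One can choose $h,c,B,t$ such that $\mathbb E|\widehat L(y)-L(y|0)|\to0$, uniformly in $y\in[0,1]^d$ and $P\in\mathcal P(\tau_n,a_n)$.*

The choices are given in the proof. They depend on the parameters of the class, and we make no claim of adaptivity.

### 2.2 Lower bounds and minimax results

We shall build the upper tail from layers. A *stack* is a finite sequence $w=(w_1,\dots,w_\ell)$ of points $w_i=(u_i,v_i)\in\mathbb R^2$. Layer $i$ will carry a mass proportional to $u_i^2+v_i^2$, of which only the part $v_i^2$ can produce joint extremes. The last layer lies highest and determines $L$. The lower bounds come from hiding which layer is the last.

Put $\Theta(u):=\exp(|u|^{1/2})$ and $W(w):=\prod_{i\le\ell}2\Theta(u_i)\Theta(v_i)$. Call a function $\Phi$ on $\mathbb R$ *$(\lambda_0,n)$-regular* if it has an entire extension with
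$$|\Phi(z)|\le\exp\{2\lambda_0(\operatorname{Im}z)^2/\log n\}.$$
A function of stacks is $(\lambda_0,n)$-regular if appending $(0,0)$ does not change it, and it is $(\lambda_0,n)$-regular in each real coordinate when the others are fixed.

**Lemma 2.3** *Let $\lambda_0>0$ and $e_0:=(1,0)$. There are $u_0\in(0,1]$, a unit vector $e_1$, a constant $C$ and discrete probability measures $\mu_0,\mu_1$ on stacks, none depending on $n$, such that:*

1. *under $\mu_l$, $l=0,1$, the last entry has the form $ue_l$ with $|u|\ge u_0$;*
2. *$\int W\,d\mu_l\le20$;*
3. *$|\int\Phi\,d\mu_1-\int\Phi\,d\mu_0|\le Cn^{-2}$ for all $n\ge3$ and all $(\lambda_0,n)$-regular $\Phi$.*

*One may require in addition, at one's choice, either (a) $u_0=1$ and $e_1\ne\pm e_0$, or (b) $e_1=(0,1)$.*

Let $L^\chi(y):=(1-\chi)\sum_jy_j+\chi\max_jy_j$. Thus $L^0$ is asymptotic independence and $L^1$ is complete dependence. Given $\alpha\in(0,1)$, say that a sequence $\tau_n$ *hides* $\chi^*\in(0,1]$ if, for all large $n$ and every $\varepsilon\in(0,1]$, there are priors $\Pi_0,\Pi_1$ on $\mathcal P$ with the following properties.

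- For all $x$ and $s\le\tau_n$, $L_s(\cdot|x)$ equals $L^0$ on $[0,1]^d$ under $\Pi_0$, and $L^{\varepsilon\chi^*}$ under $\Pi_1$.
- If $d=2$, then $|L_s-L|\le\varepsilon$ on $[0,1]^2\times S_X$ for all $s\le1/2$, under both priors.
- The mixtures $\int P^{\otimes n}\Pi_0(dP)$ and $\int P^{\otimes n}\Pi_1(dP)$ are within $\alpha$ in total variation.

**Theorem 2.2** *Let $\alpha\in(0,1)$.*

*(a) If $q<\infty$, then for every $\Gamma>0$ the sequence $\Gamma s_n^*$ hides some $\chi^*>0$.*

*(b) If $q<\infty$, then for some $\Gamma>0$ the sequence $\Gamma s_n^*$ hides $\chi^*=1$.*

*(c) If $q=\infty$, then $s_n^\dagger:=s_n^*(\log n)^{-6-3/\zeta}$ hides $\chi^*=1$.*

Theorems 2.1 and 2.2 lead to our two main results. Define the minimax testing error
$$\mathcal R_n(\varepsilon):=\inf_\phi\Big\{\sup_{P\in\mathcal P_\rho:\ \chi(0)=0}\mathbb E\phi+\sup_{P\in\mathcal P_\rho:\ \chi(0)\ge\varepsilon}\mathbb E(1-\phi)\Big\}.$$
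Here and below, tests and estimators may be randomised.

**Theorem 2.3** *Let $d=2$ and $1+\rho\le q<\infty$. For every $\alpha\in(0,1)$ there are $0<\underline C<\overline C<\infty$ such that, for all large $n$,*
$$\mathcal R_n(\overline C\varepsilon_n)\le\alpha\qquad\text{and}\qquad\mathcal R_n(\underline C\varepsilon_n)\ge1-\alpha.$$
*For $q=\infty$ the first inequality is unchanged, and the second holds with $\max(s_n^\circ,s_n^\dagger)^\rho$ in place of $\varepsilon_n$.*

**Theorem 2.4** *Let $d\ge2$, $1\le q<\infty$, $\tau_n\in(0,1]$ and $0\le a_n\to0$. Then*
$$\inf_{\widetilde L}\sup_{P\in\mathcal P(\tau_n,a_n)}\mathbb E\sup_{y\in[0,1]^d}|\widetilde L(y)-L(y|0)|\to0\quad\text{if and only if}\quad\tau_n/s_n^*\to\infty.$$
*If $\tau_n/s_n^*\to0$, the minimax sum of error probabilities for testing $L\equiv L^0$ against $L\equiv L^1$ in $\mathcal P(\tau_n,0)$ tends to $1$. For $q=\infty$ the condition $\tau_n/s_n^*\to\infty$ remains sufficient, and the statement on testing holds when $\tau_n\le s_n^\dagger$.*

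## 3 Illustrations

### 3.1 The cost of unknown margins

Suppose that the margins are known. Count the observations with $\|X_i\|\le(s_n^\circ)^{\rho/\beta}$ whose two values $U_1,U_2$ are at most $s_n^\circ$. On $\mathcal P_\rho$ this count is binomial, with mean between $C^{-1}\chi(0)(s_n^\circ)^{-\rho}-C$ and $C\chi(0)(s_n^\circ)^{-\rho}+C$. It therefore detects large multiples of $(s_n^\circ)^\rho$. The two-point bound in Section A.6 uses fixed margins, so this is the optimal rate with known margins.

The table compares the two rates for $\eta=1$ and $1+\rho\le q<\infty$. Under asymptotic independence, $\rho=1$ and $\rho=1/3$ correspond to Ledford–Tawn coefficients of at most $1/2$ and $3/4$. The air pollution study of Escobar-Bach *et al.* (2017) has $p=3$.

| $\rho$ | $\beta$ | $p$ | Margins known | Margins unknown |
|---|---|---|---|---|
| 1 | 1 | 3 | $n^{-1/5}$ | $n^{-1/5}$ |
| 1 | $\infty$ | 3 | $n^{-1/2}$ | $(n\log n)^{-1/4}$ |
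| 1/3 | 1 | 1 | $n^{-1/5}$ | $(n\log n)^{-1/6}$ |
| 1/3 | 1 | 3 | $n^{-1/7}$ | $(n\log n)^{-1/12}$ |

Structure in the marginal tails can remove the cost. For example, let $\bar F_j(z|x)=z^{-\theta_j(x)}$, $z\ge1$, with $\theta_j$ positive and Lipschitz. Since $u|\log u|$ is bounded on $(0,1]$, every positive power of $\bar F_j$ is Lipschitz in $x$, uniformly in $z$. Hence $(\mathcal F_\infty)$ holds for every $\eta$, with a suitable $M$, and the rate for known margins is attained in every dimension $p$.

### 3.2 Levels at which the margins cannot be estimated

Let $s_n=o(n^{-\eta/(\eta+p)})$, let $X$ be uniform, and let the responses be conditionally independent. Under $P_0$ they are uniform on $(-1,0)$. Under $P_1$, the first response is instead uniform on $(0,1)$ with conditional probability $3s_n(1-\|x\|/c_n)_+^{1/\zeta}$, where $c_n=Cs_n^{1/\eta}$.

For large $C$ both laws satisfy $(\mathcal F_\infty)$, by the triangle inequality in $\ell^{1/\zeta}$. Their total variation distance is $O(s_nc_n^p)=o(1/n)$. Yet no threshold $z$ has $\bar F_1(z|0)\in[s_n/2,2s_n]$ under both. So no estimated threshold attains the level $s_n$ within a factor two with probability tending to one under both laws. In the range
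$$(n\log n)^{-\eta/(\eta+p)}\ll s_n\ll n^{-\eta/(\eta+p)},$$
Theorem 2.4 shows that the dependence at level $s_n$ can nevertheless be recovered, in the sense that $L$ is consistently estimable over $\mathcal P(s_n,a_n)$.

## A Proofs

### A.1 Proof of Lemma 2.1

For a cube $Q$, write $\mathbb P_Q$, $\mathbb E_Q$ and $\bar F_j(\cdot|Q)$ for probability, expectation and survival function given $X\in Q$. Put
$$n_Q:=n'\,\mathbb P(X\in Q),\qquad s_Q:=1/(tn_Q),\qquad V_j:=\bar F_j(Y^{(j)}|Q).$$
By $(\mathcal D)$, $s/C\le s_Q\le Cs$. Under $\mathbb P_Q$ each $V_j$ is uniform on $[0,1]$. Given an observation of subsample $0$ in $Q$, its $d$ ranks are independent Poisson variables with means $n_QV_j$. Different cubes contribute independently. We first collect three groups of estimates.

*Scores.* Bernstein's inequality (Boas, 1954, Chapter 11) states that an entire function of exponential type at most $B$, bounded by $1$ on $\mathbb R$, has its $r$-th derivative bounded by $B^r$ on $\mathbb R$. Applied to $w\mapsto\varphi_y(w^2)$, it gives $|\varphi_y^{(r)}(0)|/r!\le B^{2r}/(2r)!$. Since $(2r)!\ge2^r(r!)^2$,
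$$|k_y(r)|\le2^{-r}(B^2t)^r/r!\le2^{-r}e^{B^2t}.\tag{A.1}$$
If $Z$ has density $K$, then $\varphi_y(z)=\mathbb P(|\sqrt z-Z/B|\le\sqrt y)$ for $z\ge0$. Hence $0\le\psi_y\le1$ on $[0,\infty)$, and
$$|\psi_y(z)-\mathbb 1_{\{z\le y\}}|\le\mathbb P(|Z|\ge B|\sqrt z-\sqrt y|)+t^{-1}\mathbb 1_{\{z\le y\}}.\tag{A.2}$$
The integral of the right-hand side over $z\ge0$ is at most $C/B+1/t$.

*Pooling within a cube.* For $x\in Q$ let $\gamma(x):=c^\eta\{m(x)+\mathbb E_Qm(X)\}$. Minkowski's inequality in $L^{1/\zeta}(\mathbb P_Q)$ and $(\mathcal F_q)$ give $|\bar F_j(z|Q)^\zeta-\bar F_j(z|x)^\zeta|\le\gamma(x)^\zeta$. Thus $|V_j^\zeta-U_j^\zeta|\le\gamma(X)^\zeta$. As $(u^\zeta+\gamma^\zeta)^{1/\zeta}\le(1+\omega)u+C_\omega\gamma$, we get $|V_j-U_j|\le\omega\min(U_j,V_j)+C_\omega\gamma(X)$. For $u\ge0$ it follows that
$$\{U_j\le u_-(X)\}\subset\{V_j\le u\}\subset\{U_j\le u_+(X)\},\qquad u_\pm(x):=(1\pm\omega)u\pm C_\omega\gamma(x).\tag{A.3}$$
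By Jensen's inequality, $(\mathcal D)$ and $(\mathcal F_q)$, for each fixed finite $r\in[1,q]$,
$$N^{-1}\sum_Q\mathbb E_Q\gamma(X)^r\le Cc^{\eta r}.\tag{A.4}$$

*Second moments.* For a nonempty $J\subset\{1,\dots,d\}$, let $E_{Q,J}:=n_Q\mathbb E_Q\exp(-\frac38n_Q\sum_{j\in J}V_j)$. This is at most $8/3$, because each $V_j$ is uniform. A Poisson variable $R$ with mean $\lambda$ has $\mathbb E4^{-R}=e^{-3\lambda/4}$. Apply the second moment formula for Poisson sums to subsample $0$, and bound the off-diagonal term by the Cauchy–Schwarz inequality over the other subsamples. This gives
$$\mathbb E\Big(\sum_{i:X_i\in Q}2^{-\sum_{j\in J}R_{ij}}\Big)^2\le E_{Q,J}+E_{Q,J}^2\le4E_{Q,J}.\tag{A.5}$$

We now prove the lemma. By (2),
$$\mathbb E\widehat L(y)=\frac1N\sum_Q\frac1{s_Q}\mathbb E_Q\Big[1-\prod_j\{1-\psi_{y_j}(V_j/s_Q)\}\Big].$$
By (A.2) and the uniformity of $V_j$, replacing each $\psi_{y_j}(V_j/s_Q)$ by $\mathbb 1_{\{V_j\le s_Qy_j\}}$ costs at most $C(1/B+1/t)$. By (A.3) and (A.4), replacing $V_j$ by $U_j$ then costs at most $2d\omega+C_\omega c^\eta/s$. What remains is $N^{-1}\sum_Q\mathbb E_QL_{s_Q}(y|X)$, which is within $a+Mh^\beta$ of $L(y|0)$.

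By (A.1), the $i$-th term in the sum defining $\widehat L(y)$ is bounded in absolute value by $2^de^{dB^2t}\sum_j2^{-R_{ij}}$. The variance bound follows from (A.5) with $J=\{j\}$ and the independence of the cubes. ∎

### A.2 Proof of Lemma 2.2

Write $\chi_0:=\chi(0)$, $r:=s^\rho+h^\beta$ and $D(v|x):=\mathbb P(U_1\vee U_2\le v\mid X=x)$. We have $|D(v|x)-\chi(x)v|\le Cv^{1+\rho}$ for all $v\ge0$. For $v\le1/2$ this is the second order condition, and for larger $v$ both terms lie in $[0,v]$. By (A.3) and $(\mathcal L)$, for $x\in Q$,
$$|\mathbb P(V_1\vee V_2\le u\mid X=x)-\chi_0u|\le\chi_0\{\omega u+C_\omega\gamma(x)\}+Mh^\beta u_+(x)+Cu_+(x)^{1+\rho}.$$
Define
$$\bar D(z):=\frac1N\sum_Q\frac1{s_Q}\mathbb P_Q(V_1\vee V_2\le zs_Q).$$
Take $u=zs_Q$ and average, using (A.4) with exponents $1$ and $1+\rho$. If $s/c^\eta$ is large enough in terms of $\omega$, we obtain
$$|\bar D(z)-\chi_0z|\le(\omega\chi_0+C_\omega r)(1+z)^{1+\rho},\qquad z\ge0.\tag{A.6}$$

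By (A.2) and the rapid decay of $K$, if $B$ and $t$ are large enough in terms of $\omega$, then $\psi_1(z)\ge1-\omega$ for $z\le1-\omega$, and $\psi_1(z)\le\omega z^{-2-\rho}$ for $z\ge1+\omega$. With $z=z_1\vee z_2$, this gives
$$(1-\omega)^2\mathbb 1_{\{z\le1-\omega\}}\le\psi_1(z_1)\psi_1(z_2)\le\mathbb 1_{\{z\le1+\omega\}}+\omega\min(1,z^{-2-\rho}).$$
By (2), $\mathbb E\widehat\chi=N^{-1}\sum_Qs_Q^{-1}\mathbb E_Q[\psi_1(V_1/s_Q)\psi_1(V_2/s_Q)]$. Therefore
$$(1-\omega)^2\bar D(1-\omega)\le\mathbb E\widehat\chi\le\bar D(1+\omega)+\omega(2+\rho)\int_1^\infty\bar D(z)z^{-3-\rho}\,dz,$$
and (A.6) yields the bias bound.

Finally, (A.1), (A.5) with $J=\{1,2\}$, and (A.6) give
$$\operatorname{Var}\widehat\chi\le\frac{4te^{4B^2t}}N\int_0^\infty e^{-3z/(8t)}\,d\bar D(z)\le C_\omega\frac{t^{2+\rho}e^{4B^2t}}N(\chi_0+r).\qquad∎$$

### A.3 Proof of Theorem 2.1

Truncation does not increase the errors. The total subsample size is Poisson$(n/2)$, so it exceeds $n$ with exponentially small probability. We may therefore use Lemmas 2.1 and 2.2. In all choices below $N\to\infty$, and making $2h/c$ an integer changes $c$ and $s$ only by factors $1+o(1)$.

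*(i)* Let $\omega<1/2$, $B=B_\omega$ and $h=\varepsilon_n^{1/\beta}$. Given $t$, choose $c$ such that $s=\Gamma\max(s_n^\circ,s_n^*)$, with a constant $\Gamma\ge1$. Then $s^\rho+h^\beta=O(\varepsilon_n)$, and
$$N=2^ph^ptns,\qquad(s/c^\eta)^{p/\eta}=tns^{1+p/\eta}.$$
Put $v:=t^{2+\rho}e^{4B^2t}/N$. We claim that $t\ge B_\omega$ and $\Gamma$ can be chosen such that $s/c^\eta\ge B_\omega$ and $v=O(\varepsilon_n)$.

Suppose that $1/\eta\le\rho(1/p+1/\beta)$. Then $s_n^\circ\ge n^{-\eta/(\eta+p)}$. Take $t=B_\omega$. We have $N\varepsilon_n\ge n(s_n^\circ)^{1+\rho+\rho p/\beta}=1$ and $tns^{1+p/\eta}\ge\Gamma$. The claim holds for large $\Gamma$.

In the opposite case there is a $\kappa>0$ such that $N\varepsilon_n\ge n(s_n^*)^{1+\rho+\rho p/\beta}\ge n^\kappa$ for large $n$. Take $t=\kappa\log n/(8B^2)$. Then $v\le t^{2+\rho}n^{-\kappa/2}\varepsilon_n$. Since $(s_n^*)^{1+p/\eta}=1/(n\log n)$, also $tns^{1+p/\eta}\ge\kappa\Gamma/(8B^2)$. Again the claim holds for large $\Gamma$.

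By Lemma 2.2, the standard deviation of $\widehat\chi$ is at most $C_\omega\{\varepsilon_n(\chi(0)+\varepsilon_n)\}^{1/2}$. After enlarging $C_\omega$, this is at most $\omega\chi(0)+C_\omega\varepsilon_n$. Add the bias and rescale $\omega$.

*(ii)* Let $B\to\infty$ with $B^2=o(\min(\tau_n/s_n^*,\log n))$. Take $c=(s_n^*)^{1/\eta}$, $h=\sqrt c$ and $t=\log N/(4dB^2)$. Then $\log N\asymp\log n$, $t\to\infty$ and $s\asymp B^2s_n^*$. Hence $s=o(\tau_n)$ and $c^\eta/s\to0$. In Lemma 2.1 the variance is at most $Ct^2N^{-1/2}\to0$. The bias is at most $C\omega+o(1)$ for every $\omega$. ∎

### A.4 Proof of Lemma 2.3

Here constants may depend on $\lambda_0$, and "regular" means $(\lambda_0,n)$-regular.

*Step 1: an interpolation formula.* Let $\Omega:=2\lambda_0+3$. The *nodes* $z_k:=(k+\frac12)\pi/\Omega$, $k\in\mathbb Z$, are the zeros of $\cos\Omega z$. With $\operatorname{sinc}z=\sin z/z$, define
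$$g(z):=g_0(z)\prod_{k\ge1}\operatorname{sinc}(\kappa k^{-4/3}z),\qquad\kappa\sum_{k\ge1}k^{-4/3}=1,$$
where $g_0$ is a real polynomial with $g_0(0)=1$ that vanishes at the nodes in $(-1,1)$. We have $|\operatorname{sinc}z|\le e^{|\operatorname{Im}z|}\min(1,1/|z|)$, and $\lfloor(\kappa|z|/2)^{3/4}\rfloor$ of the factors have an argument of modulus at least $2$. So $g$ is entire and
$$|g(z)|\le C\exp(|\operatorname{Im}z|-|z|^{2/3}).\tag{A.7}$$
For real $u$, define the signed measure
$$I_u:=\sum_kg(z_k-u)\operatorname{sinc}(\Omega(z_k-u))\,\delta_{z_k}.$$
We claim that every regular $\Phi$ on $\mathbb R$ satisfies
$$\Big|\Phi(u)-\int\Phi\,dI_u\Big|\le Cn^{-2},\qquad u\in\mathbb R.\tag{A.8}$$
If $u$ is a node, then $I_u=\delta_u$. Otherwise consider
$$z\mapsto\frac{\Phi(z)g(z-u)\cos\Omega u}{(z-u)\cos\Omega z}.$$
Its residue at $u$ is $\Phi(u)$, and its residue at $z_k$ is $-\Phi(z_k)I_u(\{z_k\})$. Integrate over rectangles with horizontal sides $\operatorname{Im}z=\pm\log n$ and vertical sides at multiples of $\pi/\Omega$ tending to $\pm\infty$. On the vertical sides $|\cos\Omega z|\ge1$, so their contribution vanishes by (A.7). On the horizontal sides $|\Phi|\le n^{2\lambda_0}$ and $|\cos\Omega z|\ge\sinh(\Omega\log n)$. They contribute at most $Cn^{2\lambda_0+1-\Omega}=Cn^{-2}$, which proves (A.8).

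For a signed measure $\nu$ on $\mathbb R$, let $\|\nu\|_r:=\int\Theta^r\,d|\nu|$. For a signed measure $\xi$ on stacks of a given length, let $\|\xi\|_W:=\int W\,d|\xi|$. By (A.7) and the inequality $\Theta(z)\le\Theta(z-u)\Theta(u)$, the map $u\mapsto I_u$ is continuous for $\|\cdot\|_r$ and $\|I_u\|_r\le C\Theta(u)^r$, for $r=0,1,2$. Put
$$I_{(u,v)}:=I_u\otimes I_v,\qquad\Delta_u:=I_{ue_1}-I_{ue_0}.$$
Then $\|\Delta_u\|_W\le C\Theta(u)^2$, uniformly in the unit vector $e_1$. If $\Phi$ on $\mathbb R^2$ is regular in each coordinate, applying (A.8) to each coordinate in turn gives
$$\Big|\int\Phi\,d\Delta_u-\Phi(ue_1)+\Phi(ue_0)\Big|\le Cn^{-2}.\tag{A.9}$$

*Step 2: imitating an empty layer.* In case (a), take $u_0=1$ and $\nu:=I_0$, and let $e_1\to e_0$ with $e_1\ne e_0$. In case (b), take $e_1=(0,1)$ and $\nu:=\delta_{u_0}+I_0-I_{u_0}$, and let $u_0\downarrow0$ with $u_0\le\pi/(2\Omega)$. In both cases $\nu$ is carried by $\{|u|\ge u_0\}$; in case (a) this follows from the choice of $g_0$. Moreover $\|\nu\|_2$ stays bounded, and by (A.8)
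$$\Big|\int\Phi\,d\nu-\Phi(0)\Big|\le Cn^{-2}\tag{A.10}$$
for regular $\Phi$. In both limits,
$$\|\Delta_{u_0}\|_W\to0\qquad\text{and}\qquad\theta:=\int\|\Delta_u\|_W\,|\nu|(du)\to0.$$
The first follows from continuity. The second follows from dominated convergence in case (a), and from $\theta\le\|\Delta_{u_0}\|_W+C\|I_0-I_{u_0}\|_2$ in case (b). Fix $e_1$, respectively $u_0$, such that $\theta\le1/2$ and $\|\nu\|_2\|\Delta_{u_0}\|_W\le1$.

*Step 3: the recursion.* The discrepancy between the hypotheses on stacks of length $i$ will be cancelled by stacks of length $i+1$. Set $\xi_1:=\Delta_{u_0}$. Given $\xi_i$ on stacks of length $i$, let $\Xi_i^+-\Xi_i^-$ be the Jordan decomposition of $\xi_i\otimes\nu$, and set
$$\xi_{i+1}:=\int(\delta_w\otimes\Delta_u)\,\Xi_i^-(dw,du).$$
Since $W$ is multiplicative, $\|\xi_{i+1}\|_W\le\theta\|\xi_i\|_W$. Define the positive measures
$$\tilde\mu_0:=\delta_{u_0e_0}+\sum_{i\ge1}\int\delta_{(w,ue_0)}\,\Xi_i^+(dw,du),\qquad\tilde\mu_1:=\delta_{u_0e_1}+\sum_{i\ge1}\int\delta_{(w,ue_1)}\,\Xi_i^-(dw,du).$$
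They have property 1, and
$$\int W\,d\tilde\mu_l\le2e^2+2\|\nu\|_2\sum_i\|\xi_i\|_W\le2e^2+4\le20.$$

Let $\Phi$ be a regular function of stacks. By (A.10) and (A.9), up to errors of at most $Cn^{-2}\|\xi_i\|_W$,
$$\int\Phi\,d\xi_i\approx\int\Phi(w,ue_0)\,d\Xi_i^+-\int\Phi(w,ue_0)\,d\Xi_i^-,$$
$$\int\Phi\,d\xi_{i+1}\approx\int\Phi(w,ue_1)\,d\Xi_i^--\int\Phi(w,ue_0)\,d\Xi_i^-.$$
Subtract the first line from the second and sum over $i$. The left-hand sides telescope to $-\int\Phi\,d\xi_1$, which by (A.9) is within $Cn^{-2}$ of $\Phi(u_0e_0)-\Phi(u_0e_1)$. Hence
$$\Big|\int\Phi\,d\tilde\mu_1-\int\Phi\,d\tilde\mu_0\Big|\le Cn^{-2}.$$
Taking $\Phi\equiv1$ and $n\to\infty$ shows that $\tilde\mu_0$ and $\tilde\mu_1$ have the same mass. This mass is at least $1$, and dividing by it gives $\mu_0$ and $\mu_1$. ∎

### A.5 Proof of Theorem 2.2

*Step 1: a family of laws.* Let $\sigma>0$, and let $1/c$ be an integer. Both are chosen in Step 4, where they tend to zero polynomially in $n$, with $c^{-p}=o(n)$. Attach a stack $w_a=((u_{a,i},v_{a,i}))_i$ to every point $a$ of $\mathcal A:=c\mathbb Z^p\cap S_X$. With $r_a(x):=\|x-a\|/c$, define a height and a weight by
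$$H_a(x):=\min\{1,(2-r_a(x))_+\},\qquad\varpi_a(x):=\min\{1,(3-r_a(x))_+\}^{1/\zeta}.$$
As $x$ moves away from $a$, the stack first sinks, and only then loses mass.

Let $\pi_i$ be the probability law on $(1-1/i,\,1-1/(i+1))$ for which $z\mapsto\pi_i(z,\infty)^\zeta$ is affine on that interval. Let $\pi_{i,a,x}$ be its translate by $H_a(x)$. Define measures on $(-1,2)$ by
$$J_x:=\sigma\sum_{a,i}\varpi_a(x)\,\varepsilon v_{a,i}^2\,\pi_{i,a,x},$$
$$A_x:=d^{-1}\mathrm{Unif}(-1,0)+\sigma\sum_{a,i}\varpi_a(x)\{u_{a,i}^2+(1-\varepsilon)v_{a,i}^2\}\,\pi_{i,a,x}.$$
Let $\Lambda_x$ be the sum of the following $d+1$ measures on $\mathbb R^d$:

- the image of $J_x$ under $z\mapsto(z,\dots,z)$;
- for each $j$, the product measure with factor $A_x$ in coordinate $j$ and $\mathrm{Unif}(-2,-1)$ in the other coordinates.

Its mass is $T(x):=J_x(\mathbb R)+dA_x(\mathbb R)\ge1$. Let $P$ be the probability law proportional to $\Lambda_x(dy)\,dx$. Its conditional margins are continuous and equal to each other, and $\bar F_j(-1|x)\ge1/d$. For $z,z_1,\dots,z_d\ge-1$,
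$$\begin{aligned}T(x)\bar F_j(z|x)&=(A_x+J_x)(z,\infty),\\T(x)\,\mathbb P(Y^{(j)}>z_j\text{ for some }j\mid X=x)&=\sum_jA_x(z_j,\infty)+\max_jJ_x(z_j,\infty).\end{aligned}\tag{A.11}$$
Under hypothesis $l\in\{0,1\}$, draw the stacks independently from the measure $\mu_l$ of Lemma 2.3.

*Step 2: Assumptions $(\mathcal D)$ and $(\mathcal F_q)$.* The constants in this step depend neither on $\lambda_0$ nor on $\varepsilon$. Put
$$G(w):=\Big\{\sum_ii(i+1)(u_i^2+v_i^2)^\zeta\Big\}^{1/\zeta},\qquad\bar G(x):=\sum_{a:\ r_a(x)<3}G(w_a).$$
The last sum has at most $6^p$ terms. The length of $w$ is at most $\log W(w)/\log2$, and $u_i^2+v_i^2\le(\log W(w))^4$. Hence $G\le C(\log W)^{4+3/\zeta}$. By property 2 of Lemma 2.3, each moment of $G(w_a)$ is bounded. By the same property and Markov's inequality, with probability tending to one,
$$\max_aG(w_a)\le C(\log n)^{4+3/\zeta}.\tag{A.12}$$
On this event $1\le T(x)\le1+d\sigma\bar G(x)=1+o(1)$ uniformly. So, for large $n$, $T\le2$ and $f=T/\int T$ satisfies $(\mathcal D)$.

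For fixed $z\in\mathbb R$, the function $x\mapsto T(x)\bar F_j(z|x)$ is a nonnegative constant plus $\sum_{a,i}g_{a,i}(x)^{1/\zeta}$, where
$$g_{a,i}(x)=\{\kappa_{a,i}\,\sigma(u_{a,i}^2+v_{a,i}^2)\}^\zeta\,\varpi_a(x)^\zeta\,\pi_{i,a,x}(z,\infty)^\zeta$$
and $\kappa_{a,i}\in[0,d]$ does not depend on $x$. The last two factors are bounded by $1$ and are Lipschitz in $x$, with constants $1/c$ and $i(i+1)/c$. Also $g_{a,i}(x)=0$ when $r_a(x)\ge3$. By the triangle inequality in $\ell^{1/\zeta}$, the values of $(T\bar F_j)^\zeta$ at $x$ and $x'$ differ by at most
$$C[\sigma\{\bar G(x)+\bar G(x')\}]^\zeta\min(1,\|x-x'\|/c).$$
Taking $z=-2$ gives the same bound for $T^\zeta$. Since $T\ge1$ and $\bar F_j\le1$, twice this bound holds for the ratio $\bar F_j^\zeta$. As $1/\zeta\ge\eta$, the inequality in $(\mathcal F_q)$ holds with
$$m(x)=C\sigma c^{-\eta}\bar G(x).\tag{A.13}$$

Let $q<\infty$. The average of $\bar G^q$ over $[-r,r]^p$ is at most $C$ times the average of $G(w_a)^q$ over the points $a\in\mathcal A$ with $\|a\|<r+3c$. For independent, identically distributed $Z_i\ge0$, the maximal inequality for reverse martingales gives $\mathbb P(\sup_kk^{-1}\sum_{i\le k}Z_i>v)\le\mathbb EZ_1/v$. Apply it with $\mathcal A$ ordered by increasing norm. We obtain a $\kappa_0>0$, depending only on $\alpha$ and the model parameters, such that $(\mathcal F_q)$ holds with probability at least $1-\alpha/8$ whenever $\sigma\le\kappa_0c^\eta$.

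*Step 3: the dependence structure.* Fix $x$. Let $z^*$ be the largest lower endpoint of a translated last layer among the stacks with $r_a(x)\le2$. These stacks have weight $1$. One of them has height $1$, so $z^*\ge1$. The other stacks have height $0$ and lie below $1$. Above $z^*$, therefore, only last layers contribute, and one of them contributes in full.

Let $\chi^*$ be the squared second coordinate of $e_1$. Under hypothesis $l$ we have shown that
$$J_x=l\varepsilon\chi^*(A_x+J_x)\ \text{ on }(z^*,\infty),\qquad(A_x+J_x)(z^*,\infty)\ge\sigma u_0^2.$$
Suppose that $T\le2$. For $s\le\sigma u_0^2/2$ and $y\in[0,1]^d$, choose $z_j\ge z^*$ with $\bar F_j(z_j|x)=sy_j$. Then (A.11) gives $L_s(y|x)=L^{l\varepsilon\chi^*}(y)$. In particular $(\mathcal L)$ holds for every $\beta$.

If $d=2$ and $s\le1/2$, we can choose $z_j\ge-1$, and (A.11) gives
$$y_1+y_2-L_s(y|x)=\frac{\min_jJ_x(z_j,\infty)}{sT(x)}\in[0,\varepsilon],$$
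because $J_x\le\varepsilon(A_x+J_x)$. Hence $|L_s-L|\le\varepsilon$.

*Step 4: choice of the constants.* Put $\lambda:=dn\sigma(6c)^p$. We arrange that $\lambda\le\lambda_0/\log n$.

For $q<\infty$, take $\sigma=2\Gamma s_n^*/u_0^2$, and let $c$ be the smallest admissible value with $\sigma\le\kappa_0c^\eta$. For large $n$,
$$\lambda\le C_1(\Gamma/u_0^2)^{1+p/\eta}/\log n,$$
where $C_1$ does not depend on $\lambda_0$. For part (a), use case (a) of Lemma 2.3 with $\lambda_0=C_1\Gamma^{1+p/\eta}$. For part (b), use case (b) with $\lambda_0=1$, and then take $\Gamma$ small enough.

For part (c), use case (b) with $\lambda_0=1$, $c\sim(s_n^*)^{1/\eta}$ and $\sigma=s_n^*(\log n)^{-5-3/\zeta}$. For large $n$ we have $\lambda\le1/\log n$ and $\sigma u_0^2/2\ge s_n^\dagger$. On the event (A.12), (A.13) gives $m\le M$.

In each case, for large $n$, the event that (A.12) and $(\mathcal F_q)$ hold has probability at least $1-\alpha/4$. Let $\Pi_l$ be the distribution of $P$ given this event, under hypothesis $l$. By Steps 2 and 3, $\Pi_l$ is carried by $\mathcal P$ and has the first two required properties.

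*Step 5: the distance between the mixtures.* Given the stacks, consider a Poisson process with intensity $n\Lambda_x(dy)\,dx$. Let $u$ be any real coordinate of any stack. The intensity is the sum of a positive measure not involving $u$ and $u^2$ times a positive measure of mass $\lambda'\le\lambda$. The expectation of a $[0,1]$-valued statistic of the process, as a function of $u$, therefore has the form
$$\Phi(u)=\sum_{r\ge0}b_r\,e^{-\lambda'u^2}\frac{(\lambda'u^2)^r}{r!},\qquad0\le b_r\le1.$$
This function is entire, and
$$|\Phi(z)|\le\exp\{\lambda'(|z|^2-\operatorname{Re}z^2)\}=\exp\{2\lambda'(\operatorname{Im}z)^2\}.$$
So the expectation is a $(\lambda_0,n)$-regular function of each stack. Replace $\mu_0$ by $\mu_1$ at one lattice point at a time. By Lemma 2.3, the two mixed Poisson processes are within $C|\mathcal A|n^{-2}=o(1)$ in total variation, uniformly in $\varepsilon$.

Conditioning as in Step 4 moves each mixture by at most $\alpha/4$. Given the stacks, the number of points is Poisson with mean at least $2n$. It is thus at least $n$ with probability $1-o(1)$, uniformly. In that case, $n$ points drawn without replacement form an independent sample from $P$. The two mixtures of $P^{\otimes n}$ are therefore within $\alpha/2+o(1)\le\alpha$. ∎

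### A.6 Proof of Theorem 2.3

Reject when $\widehat\chi>\overline C\varepsilon_n/2$. By Theorem 2.1(i) and Markov's inequality, the two error probabilities are at most $2C_\omega/\overline C$ and $2\omega+2C_\omega/\overline C$. Take $\omega=\alpha/4$ and then $\overline C$ large.

For the lower bound at $(s_n^*)^\rho$, apply Theorem 2.2(b) with $\tau_n=\Gamma s_n^*$ and $\varepsilon=M\tau_n^\rho$. Under both priors, $L_s=L$ for $s\le\tau_n$, and $|L_s-L|\le\varepsilon\le Ms^\rho$ for $\tau_n<s\le1/2$. Both priors are thus carried by $\mathcal P_\rho$, with $\chi(0)=0$ and $\chi(0)=\varepsilon$ respectively. Hence $\mathcal R_n(M\tau_n^\rho)\ge1-\alpha$. For $q=\infty$, use Theorem 2.2(c) and $\tau_n=s_n^\dagger$.

For the lower bound at $(s_n^\circ)^\rho$, let $\varepsilon=\kappa(s_n^\circ)^\rho$ with $\kappa\le\min(1,M)$. Put $\chi_1(x):=(\varepsilon-M\|x\|^\beta)_+$, or $\chi_1\equiv\varepsilon$ if $\beta=\infty$. Let $X$ be uniform on $S_X$, let $U_1$ be uniform on $[0,1]$ and independent of $X$, and let $Y^{(j)}=-U_j$. Under $P_0$, set $U_2=1-U_1$. Under $P_1$, do the same, except that when $\min(U_1,1-U_1)\le s_n^\circ$ we set $U_2=U_1$ with conditional probability $\chi_1(X)$.

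The conditional margins are uniform under both laws. For $u_1,u_2\le1/2$, the conditional probability of $\{U_1\le u_1,U_2\le u_2\}$ is $0$ under $P_0$ and $\chi_1(x)\min(u_1,u_2,s_n^\circ)$ under $P_1$. So both laws lie in $\mathcal P_\rho$, with $\chi(0)=0$ and $\chi(0)=\varepsilon$. The total variation distance between their $n$-fold products is at most
$$2ns_n^\circ\,\mathbb E\chi_1(X)\le Cns_n^\circ\varepsilon^{1+p/\beta}\le C\kappa.$$
For small $\kappa$ this gives $\mathcal R_n(\varepsilon)\ge1-\alpha$. Since $\mathcal R_n$ is nonincreasing, the two lower bounds combine. ∎

### A.7 Proof of Theorem 2.4

Suppose that $\tau_n/s_n^*\to\infty$. Let $\widetilde L(y)$ be the value of $\widehat L$ at the nearest point of the grid $\{0,1/k,\dots,1\}^d$. Since $|L(y|0)-L(y'|0)|\le\sum_j|y_j-y_j'|$, its expected uniform error is at most
$$d/k+(k+1)^d\sup_y\mathbb E|\widehat L(y)-L(y|0)|.$$
By Theorem 2.1(ii), this tends to zero uniformly over the class if $k\to\infty$ slowly enough. This argument also covers $q=\infty$.

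If $\tau_n/s_n^*$ does not tend to infinity, then $\tau_n\le\Gamma s_n^*$ along a subsequence, for some $\Gamma$. Apply Theorem 2.2(a) with $\alpha=1/2$ and $\varepsilon=1$. Along the subsequence both priors are carried by $\mathcal P(\tau_n,0)$, and their values of $L(1,\dots,1|0)$ differ by $(d-1)\chi^*$. As the mixtures are within $1/2$ in total variation, every estimator has maximal risk at least $(d-1)\chi^*/4$.

Finally, the statements on testing follow from Theorem 2.2(b) and (c) with $\varepsilon=1$, because $\alpha$ is arbitrary. ∎
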